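\documentclass[12pt, reqno]{amsart}

\usepackage[margin=1.3in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath, amsthm, amssymb}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\A}{\mathbb{A}}
\newcommand{\J}{\mathbf{J}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\Div}{div}

\title[A short proof of BvM for the Calder\'on problem]{A short proof of the Bernstein--von Mises theorem for the Calder\'on problem with piecewise constant conductivities}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
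We give an elementary proof of Bohr's Bernstein--von Mises theorem for piecewise constant conductivities measured at finitely many electrodes. A single stability inequality is derived from Dirichlet's principle and the analyticity of harmonic functions, and the theorem follows from it by dominated convergence. No uniqueness theorem for the Calder\'on problem and no general theorem on posterior distributions is used.
\end{abstract}

\maketitle

\section{Introduction}

The Calder\'on problem asks for the conductivity inside a body, given voltages and currents on its surface. With noisy data and an infinite-dimensional class of conductivities, only logarithmic rates of estimation are possible \cite{AbNi19}. The situation changes if the conductivity is constant on each cell of a known finite partition. For this model Bohr \cite{Boh22} proved that, with sufficiently fine electrodes, the information matrix is invertible and the posterior is asymptotically Gaussian at the scale $N^{-1/2}$.

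The proof in \cite{Boh22} combines several substantial results. Injectivity of the forward map is taken from \cite{AlVe05}. Injectivity of its linearisation is deduced separately, from localised potentials \cite{Geb08} and unique continuation for discontinuous coefficients. These are upgraded to Lipschitz stability by \cite{Bou13,AAS23}, which is transferred to electrodes by \cite{AlSa22} and smoothing estimates on the Sobolev scale. Finally, differentiability in quadratic mean and the existence of uniformly consistent tests permit an application of Le Cam's theorem \cite[Theorem 10.1]{vdV98}.

This note gives a proof that invokes none of these results. Everything passes through the inequality
\begin{equation}\label{stab}
|G_\theta-G_\eta|\ge c\,|\theta-\eta|\qquad\text{for all }\theta,\eta\in\Theta,
\end{equation}
where $G_\theta$ is the matrix of noiseless electrode measurements. Three observations keep the argument short.
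\begin{itemize}
\item A solution that vanishes on one side of an interface between two cells is harmonic across it. So the only unique continuation needed is that of harmonic functions.
\item A sequence of counterexamples to \eqref{stab} is refuted by \emph{one} boundary voltage. So the electrodes only need to approximate one function, and neither operator approximation nor full-data stability is required.
\item The noise enters the posterior only through $M^2$ sums, which are exactly Gaussian given the design. These can be held fixed as $N\to\infty$, and then \eqref{stab} supplies an integrable majorant for the rescaled posterior.
\end{itemize}
Beyond basic Sobolev space and measure theory, we use the Riesz and Lax--Milgram theorems, Dirichlet's principle, the Poisson kernel, the analyticity of weakly harmonic functions and the strong law of large numbers.

The closest earlier work on the analytical side is Harrach's \cite[\S2]{Har19}, see also \cite{Har23}. He proves the analogue of \eqref{stab} for nested Galerkin projections of the Neumann-to-Dirichlet map, and the strategy of combining monotonicity, localised potentials and compactness is taken from there. Inequality \eqref{mono} is the monotonicity relation of \cite{KSS97,Ike98}. Lemma \ref{sign} is a Dirichlet version of \cite[Lemma 2.11]{Har19} and \cite[Lemma 4.1(d)]{Har23}. Those lemmas rest on the localised potentials theorems of \cite{Geb08,HaUl13}; we keep Gebauer's duality idea and prove the required case directly. The device of altering a coefficient where the solution vanishes is also known, see e.g.\ \cite{BCT12}. On the statistical side, the last step is Laplace's classical method; compare \cite{LSW17,SSW20} for its use in inverse problems. Our contribution is the reduction of these ideas to a short and complete proof of Bohr's theorems.

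\subsection{Main results}\label{main}
Fix $0<\gamma_{\min}<\gamma_{\max}$ and let $\Theta=[\gamma_{\min},\gamma_{\max}]^D$. In \S\ref{model} we associate to a family $\J$ of $M$ electrodes a mesh size $\Delta(\J)$ and a smooth map $\theta\mapsto G_\theta\in\R^{M\times M}$. We write $G_\theta(x)\in\R^M$ for the $x$th row of $G_\theta$, viewed as a column vector, and $\dot G_\theta(x)\in\R^{M\times D}$ for its Jacobian in $\theta$. Vectors and matrices carry the Euclidean inner product and norm $|\cdot|$.

The data $Z_N=((Y_i,X_i):i\le N)$, with law $P^N_\theta$, are given by
\[
Y_i=G_\theta(X_i)+\epsilon_i,\qquad X_i\sim\mathrm{Uniform}\{1,\dots,M\},\qquad \epsilon_i\sim\mathcal N_M(0,I),
\]
where all $X_i$ and $\epsilon_i$ are independent. The score of one observation and its covariance, the information matrix, are
\begin{equation}\label{info}
\A^T_\theta(y,x)=\dot G_\theta(x)^T\big(y-G_\theta(x)\big),\qquad
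\N_\theta=\frac1M\sum_{x=1}^M\dot G_\theta(x)^T\dot G_\theta(x).
\end{equation}

The next two statements are Theorems 1.1 and 1.2 of \cite{Boh22}. As in that paper, we assume
\begin{equation}\label{fine}
\Delta(\J)\le\delta,
\end{equation}
where $\delta>0$ depends only on the partition, $\gamma_{\min}$ and $\gamma_{\max}$. Such a $\delta$ is provided by Proposition \ref{stability}. By Remark \ref{threshold}, the particular threshold chosen in \cite{Boh22} is covered as well.

\begin{theorem}\label{thminfo}
Under \eqref{fine}, the matrix $\N_\theta$ is invertible at every interior point $\theta$ of $\Theta$.
\end{theorem}

Let the prior $\Pi$ have a continuous Lebesgue density $\pi\colon\Theta\to(0,\infty)$. The posterior $\Pi(\cdot\,|Z_N)$ has density proportional to $\pi(\theta)e^{\ell_N(\theta)}$ on $\Theta$, where
\[
\ell_N(\theta)=-\frac12\sum_{i=1}^N|G_\theta(X_i)-Y_i|^2 .
\]

\begin{theorem}\label{thmbvm}
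Assume \eqref{fine}, let $\theta_0$ be an interior point of $\Theta$, and put
\[
\Psi_{\theta_0,N}=\theta_0+\frac1N\sum_{i=1}^N\N_{\theta_0}^{-1}\A^T_{\theta_0}(Y_i,X_i).
\]
If $\vartheta\sim\Pi(\cdot\,|Z_N)$, then, in $P^N_{\theta_0}$-probability as $N\to\infty$,
\[
\Big\|\mathcal L\big(\sqrt N(\vartheta-\Psi_{\theta_0,N})\,\big|\,Z_N\big)-\mathcal N_D(0,\N_{\theta_0}^{-1})\Big\|_{\mathrm{TV}}\to0 .
\]
\end{theorem}

\begin{remark}[Posterior means]\label{mean}
The proof also shows that $\Psi_{\theta_0,N}$ may be replaced by the posterior mean $\bar\theta_N$, and that $\sqrt N(\bar\theta_N-\theta_0)\to\mathcal N_D(0,\N_{\theta_0}^{-1})$ in distribution. In \cite[Remark 1.3]{Boh22} these two facts require a further argument.
\end{remark}

\subsection{The electrode model}\label{model}
Let $\Omega\subset\R^d$, $d\ge2$, be a bounded domain with smooth boundary; domains are nonempty, open and connected. The \emph{cells} $\Omega_0,\dots,\Omega_D\subset\Omega$ are disjoint domains with piecewise smooth boundaries, such that
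\[
\bar\Omega=\bar\Omega_0\cup K,\qquad K:=\bar\Omega_1\cup\dots\cup\bar\Omega_D\subset\Omega .
\]
We use only two consequences of piecewise smoothness. Each $\partial\Omega_k$ is Lebesgue null. Moreover, $\Omega_k$ has Lebesgue density at least $1/2$ at each of its boundary points, apart from a set of $(d-1)$-dimensional Hausdorff measure zero (the edges). Lipschitz cells have these properties too.

For $\theta\in(0,\infty)^D$ let $\gamma_\theta=1_{\Omega_0}+\sum_{k=1}^D\theta_k1_{\Omega_k}$, so that $\one=(1,\dots,1)$ gives the constant conductivity. For $f\in C^\infty(\partial\Omega)$ let $u^f_\theta\in H^1(\Omega)$ be the weak solution of $\Div(\gamma_\theta\nabla u)=0$ with trace $f$. The Dirichlet-to-Neumann map and its normalised version are defined by
\[
\langle\Lambda_\theta f,g\rangle=\int_\Omega\gamma_\theta\nabla u^f_\theta\cdot\nabla\varphi,\qquad \tilde\Lambda_\theta=\Lambda_\theta-\Lambda_\one,
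\]
where $\varphi\in H^1(\Omega)$ is any function with trace $g$. By Lemma \ref{forward}, $\tilde\Lambda_\theta$ is a bounded operator on $L^2=L^2(\partial\Omega)$ that depends smoothly on $\theta$.

An electrode family $\J=\{J_1,\dots,J_M\}$ consists of disjoint measurable subsets of $\partial\Omega$ with surface measure $|J_i|>0$. Its mesh size is
\[
\Delta(\J)=\Big|\partial\Omega\setminus\bigcup_{i}J_i\Big|^{1/2}+\max_i\diam J_i .
\]
The functions $\psi_i=|J_i|^{-1/2}1_{J_i}$ are orthonormal in $L^2$, and the measurement matrix is
\[
G_\theta=\big(\langle\tilde\Lambda_\theta\psi_i,\psi_j\rangle\big)_{i,j=1}^M .
\]

\section{Analytical preparations}

We work with the vector of cell energies
\[
\E(\theta,f)=\Big(\int_{\Omega_k}|\nabla u^f_\theta|^2\Big)_{k=1}^D\in\R^D .
\]

\subsection{The forward map}

\begin{lemma}\label{forward}
The operator $\tilde\Lambda_\theta$ extends boundedly to $L^2$ and is smooth in $\theta\in(0,\infty)^D$. The map $\E$ extends continuously to $(0,\infty)^D\times L^2$. For all $\theta,\eta\in(0,\infty)^D$ and $f\in L^2$,
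\begin{equation}\label{mono}
(\theta-\eta)\cdot\E(\theta,f)\le\langle(\tilde\Lambda_\theta-\tilde\Lambda_\eta)f,f\rangle .
\end{equation}
\end{lemma}

\begin{proof}
Let $f,g$ be smooth. The gradient of the Poisson kernel in its interior variable is bounded on $K\times\partial\Omega$, so $\|\nabla u^f_\one\|_{L^2(K)}\le C\|f\|_{L^2}$. The difference $w=u^f_\theta-u^f_\one\in H^1_0(\Omega)$ satisfies
\[
\int_\Omega\gamma_\theta\nabla w\cdot\nabla\varphi=\int_K(1-\gamma_\theta)\nabla u^f_\one\cdot\nabla\varphi,\qquad\varphi\in H^1_0(\Omega).
\]
This reads $\mathcal A_\theta w=\mathcal B_\theta f$, where $\mathcal A_\theta\colon H^1_0(\Omega)\to H^{-1}(\Omega)$ and $\mathcal B_\theta\colon L^2\to H^{-1}(\Omega)$ are bounded and affine in $\theta$, and $\mathcal A_\theta$ is invertible by Lax--Milgram. Hence $f\mapsto\nabla u^f_\theta|_K$ extends to a bounded operator $L^2\to L^2(K,\R^d)$ that is smooth in $\theta$. This proves the claim on $\E$. It also proves the claim on $\tilde\Lambda_\theta$, because $\int_\Omega\nabla w\cdot\nabla u^g_\one=0$ gives
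\[
\langle\tilde\Lambda_\theta f,g\rangle=\int_K(\gamma_\theta-1)\nabla u^f_\theta\cdot\nabla u^g_\one .
\]
By Dirichlet's principle, $\langle\Lambda_\eta f,f\rangle\le\int_\Omega\gamma_\eta|\nabla u^f_\theta|^2$, with equality if $\eta=\theta$. Subtracting gives \eqref{mono} for smooth $f$, and by continuity for all $f\in L^2$.
\end{proof}

\subsection{Piecewise constant conductivities}
We treat the exterior $\Omega_{-1}=\R^d\setminus\bar\Omega$ as an additional cell and number the cells from the outside inwards.

\begin{lemma}\label{order}
After renumbering $\Omega_1,\dots,\Omega_D$, for each $0\le k\le D$ there are an index $j<k$ and an open ball $U_k\subset\bar\Omega_j\cup\bar\Omega_k$ that meets both $\Omega_j$ and $\Omega_k$.
\end{lemma}

\begin{proof}
For $U_0$ take a ball centred on $\partial\Omega$ and disjoint from $K$. Let $T$ be the set of points lying in at least three of $\bar\Omega_0,\dots,\bar\Omega_D$. Three disjoint sets cannot all have density at least $1/2$ at one point, so $T$ has $(d-1)$-dimensional measure zero.

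Suppose $\Omega_0,\dots,\Omega_{k-1}$ have been chosen, and take a line segment from $\Omega_0$ to one of the remaining cells in $K$. The projection of $T$ to the hyperplane orthogonal to the segment is a null set, so after a small translation the segment misses $T$. Being connected, it contains a point common to the closed sets $\bigcup_{j<k}\bar\Omega_j$ and $\bigcup_{l\ge k}\bar\Omega_l$, which cover $\R^d$. This point lies in $\Omega\setminus T$, hence in exactly two closures $\bar\Omega_j$ and $\bar\Omega_l$, where $j<k\le l$. Exchange the labels $k$ and $l$, and let $U_k$ be a small ball about the point.
\end{proof}

We keep this numbering, which only permutes the coordinates of $\theta$.

\begin{lemma}\label{sign}
Let $\theta\in\Theta$, and let $h\in\R^D\setminus\{0\}$ have a positive first nonzero coordinate. Then $h\cdot\E(\theta,f)>0$ for some $f\in C^\infty(\partial\Omega)$.
\end{lemma}

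\begin{proof}
Let $h_k>0$ be that coordinate, put $R=\bigcup_{l>k}\Omega_l$ (empty if $k=D$), and fix a closed ball $B\subset\Omega_k$. If the claim fails, all solutions $u=u^f_\theta$ with smooth $f$ satisfy
\[
\Big|\int_B\partial_1u\Big|\le|B|^{1/2}\|\nabla u\|_{L^2(\Omega_k)}\le C\|\nabla u\|_{L^2(R)} .
\]
So $\nabla u|_R\mapsto-\int_B\partial_1u$ is a well-defined bounded functional on a subspace of $L^2(R,\R^d)$. Represent it by $F\in L^2(R,\R^d)$, and extend $F$ by the unit vector $e_1$ on $B$ and by zero elsewhere. Then $\int F\cdot\nabla u=0$ for all these $u$. Let $v\in H^1_0(\Omega)$ solve
\begin{equation}\label{dual}
\int\gamma_\theta\nabla v\cdot\nabla\varphi=\int F\cdot\nabla\varphi
\end{equation}
for all $\varphi\in H^1_0(\Omega)$. Outside $\Omega$ set $v=0$ and $\gamma_\theta=1$, so that $v\in H^1(\R^d)$. Both sides of \eqref{dual} vanish for $\varphi=u^f_\theta$. On $\Omega$, any $\varphi\in C_c^\infty(\R^d)$ is the sum of such a solution and an element of $H^1_0(\Omega)$. Hence \eqref{dual} holds for all $\varphi\in C^\infty_c(\R^d)$.

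We show by induction that $v=0$ on $\Omega_i\setminus B$ for $-1\le i\le k$, the case $i=-1$ being clear. For $i\ge0$ take $j<i$ and $U_i$ from Lemma \ref{order}, and let
\[
V=(U_i\cup\Omega_i)\setminus B .
\]
This open set is connected, since $d\ge2$ and $B$ is either contained in the domain $U_i\cup\Omega_i$ or disjoint from it. Up to a null set, $V\subset\Omega_j\cup\Omega_i$, and $v=0$ on $\Omega_j=\Omega_j\setminus B$ by induction. Thus almost everywhere in $V$ we have $F=0$ and $\gamma_\theta\nabla v=a\nabla v$, where the constant $a>0$ is the value of $\gamma_\theta$ on $\Omega_i$. By \eqref{dual}, $v$ is harmonic in $V$. It vanishes on the nonempty open set $U_i\cap\Omega_j$, hence on all of $V$. This completes the induction.

Finally, choose $\varphi\in C^\infty_c(\Omega_k)$ with $\varphi(z)=z_1$ near $B$. Then $\Delta\varphi=0$ on $B$ and $v=0$ on $\Omega_k\setminus B$, so \eqref{dual} gives the contradiction
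\[
|B|=\int F\cdot\nabla\varphi=-\theta_k\int_{\Omega_k}v\,\Delta\varphi=0 .\qedhere
\]
\end{proof}

\section{Finitely many electrodes}

\begin{proposition}\label{stability}
There are $\delta,c>0$, depending only on the partition and on $\Theta$, such that \eqref{stab} holds for every electrode family with $\Delta(\J)\le\delta$.
\end{proposition}

\begin{proof}
Otherwise there are families $\J_n$ with $\Delta(\J_n)\le1/n$ and points $\theta^n\ne\eta^n$ in $\Theta$ such that the corresponding measurement matrices satisfy
\[
|G^n_{\theta^n}-G^n_{\eta^n}|\le\tfrac1n|\theta^n-\eta^n| .
\]
Pass to a subsequence along which $\theta^n$, $\eta^n$ and $h^n=(\theta^n-\eta^n)/|\theta^n-\eta^n|$ converge. Exchanging the sequences $(\theta^n)$ and $(\eta^n)$ if necessary, we may assume that the first nonzero coordinate of $h=\lim h^n$ is positive. Put $\theta=\lim\theta^n$ and take $f$ from Lemma \ref{sign}.

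Let $f_n$ be zero off the electrodes of $\J_n$, and on each electrode let it equal the value of $f$ at some point of that electrode. As $f$ is bounded and uniformly continuous, $f_n\to f$ in $L^2$. Write $f_n=\sum_ib_i\psi_i$, so that $|b|=\|f_n\|_{L^2}$. By \eqref{mono},
\[
h^n\cdot\E(\theta^n,f_n)\le\frac{b^T(G^n_{\theta^n}-G^n_{\eta^n})\,b}{|\theta^n-\eta^n|}\le\frac{\|f_n\|_{L^2}^2}{n}.
\]
Letting $n\to\infty$ gives $h\cdot\E(\theta,f)\le0$, contrary to the choice of $f$.
\end{proof}

\begin{remark}\label{threshold}
This remark serves only to compare hypotheses. The threshold in \cite[Theorem 3.5]{Boh22} is at most $1/(2AS_1)$, where $A$ and $S_1$ are constants such that, in the operator norm of $L^2$ and for $\theta,\eta\in\Theta$, $h\in\R^D$,
\[
\|\theta-\eta\|_\infty\le S_1\|\tilde\Lambda_\theta-\tilde\Lambda_\eta\|,\qquad
\|d\tilde\Lambda_\theta(h)-P\,d\tilde\Lambda_\theta(h)P\|\le A\Delta(\J)\|h\|_\infty .
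\]
Here $P$ is the orthogonal projection onto the span of the $\psi_i$. Given any such constants, integrating the second inequality along the segment from $\eta$ to $\theta$ yields
\[
|G_\theta-G_\eta|\ge\|P(\tilde\Lambda_\theta-\tilde\Lambda_\eta)P\|\ge\big(S_1^{-1}-A\Delta(\J)\big)\|\theta-\eta\|_\infty .
\]
So every electrode family admitted in \cite{Boh22} satisfies \eqref{stab}, which is the only consequence of \eqref{fine} used below.
\end{remark}

\section{Proofs of the main theorems}

\subsection{The information matrix}

\begin{proof}[Proof of Theorem \ref{thminfo}]
Put $\eta=\theta+sh$ in \eqref{stab}, divide by $s$ and let $s\downarrow0$. By \eqref{info},
\[
h^T\N_\theta h=\frac1M\sum_{x}|\dot G_\theta(x)h|^2\ge\frac{c^2}{M}|h|^2\qquad\text{for all }h\in\R^D.\qedhere
\]
\end{proof}

\subsection{The posterior}

\begin{proof}[Proof of Theorem \ref{thmbvm} and Remark \ref{mean}]
Let $N_x$ be the number of $i\le N$ with $X_i=x$, and let $\xi_x\in\R^M$ be the sum of the corresponding $\epsilon_i$. Under $P^N_{\theta_0}$,
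\begin{align*}
\ell_N(\theta)-\ell_N(\theta_0)&=\sum_x\Big[\xi_x\cdot\big(G_\theta(x)-G_{\theta_0}(x)\big)-\frac{N_x}2\big|G_\theta(x)-G_{\theta_0}(x)\big|^2\Big],\\
m_N:=\sqrt N(\Psi_{\theta_0,N}-\theta_0)&=N^{-1/2}\,\N_{\theta_0}^{-1}\sum_x\dot G_{\theta_0}(x)^T\xi_x .
\end{align*}
So the posterior and both centrings are functions of $(N_x,\xi_x)_x$, and our assertions depend only on the law of this array for each $N$. Given the $X_i$, the $\xi_x$ are independent with laws $\mathcal N_M(0,N_xI)$. We may therefore replace $\xi_x$ by $\sqrt{N_x}\,\zeta_x$, where $\zeta=(\zeta_x)_x$ is a single standard Gaussian vector in $(\R^M)^M$, independent of the sequence $(X_i)_{i\ge1}$. After this replacement we prove almost sure convergence. By the strong law of large numbers we may fix $\zeta$ and a realisation of $(X_i)$ with $N_x/N\to1/M$ for all $x$.

For $t\in\Theta_N=\sqrt N(\Theta-\theta_0)$ put
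\[
g_N(t)=\Big(\sqrt{N_x}\,\big(G_{\theta_0+t/\sqrt N}(x)-G_{\theta_0}(x)\big)\Big)_x\in(\R^M)^M .
\]
The posterior density of $\sqrt N(\vartheta-\theta_0)$ is proportional to
\[
p_N(t)=\pi\big(\theta_0+t/\sqrt N\big)\exp\Big(\zeta\cdot g_N(t)-\tfrac12|g_N(t)|^2\Big),
\]
extended by zero outside $\Theta_N$. As $\theta_0$ is interior, each $t\in\R^d$ lies in $\Theta_N$ for large $N$, and $g_N(t)\to Lt:=(M^{-1/2}\dot G_{\theta_0}(x)t)_x$. Since $L^TL=\N_{\theta_0}$, we obtain
\[
p_N(t)\to p(t):=\pi(\theta_0)\exp\Big(\zeta\cdot Lt-\tfrac12t^T\N_{\theta_0}t\Big).
\]
The limit is a positive multiple of the density of $\mathcal N_D(m,\N_{\theta_0}^{-1})$, where $m=\N_{\theta_0}^{-1}L^T\zeta$.

For large $N$ we have $N_x\ge N/(2M)$ for all $x$, and then \eqref{stab} gives $|g_N(t)|^2\ge c^2|t|^2/(2M)$ on all of $\Theta_N$. Together with $\zeta\cdot g\le|\zeta|^2+|g|^2/4$, this yields
\[
p_N(t)\le\|\pi\|_\infty\exp\Big(|\zeta|^2-\frac{c^2|t|^2}{8M}\Big),\qquad t\in\R^D .
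\]
By dominated convergence, $\int(1+|t|)\,|p_N(t)-p(t)|\,dt\to0$. After normalising, the posterior law of $\sqrt N(\vartheta-\theta_0)$ thus tends to $\mathcal N_D(m,\N_{\theta_0}^{-1})$ in total variation, and its mean $\sqrt N(\bar\theta_N-\theta_0)$ tends to $m$. Also
\[
m_N=\N_{\theta_0}^{-1}\sum_x\sqrt{N_x/N}\;\dot G_{\theta_0}(x)^T\zeta_x\to m .
\]
Total variation is translation invariant, and $\mathcal N_D(\mu,\N_{\theta_0}^{-1})$ is continuous in $\mu$ for this norm. Translating by $m_N$ therefore proves the theorem, and translating by $\sqrt N(\bar\theta_N-\theta_0)$ proves the first claim of Remark \ref{mean}. The second claim follows because $m=\N_{\theta_0}^{-1}L^T\zeta$ has law $\mathcal N_D(0,\N_{\theta_0}^{-1})$.
\end{proof}

\end{document}
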